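# An exact and efficient model-free likelihood for the AUC and other smooth risk minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs posterior for the area under the receiver operating characteristic curve (AUC) replaces the likelihood by an exponentiated loss. A true likelihood is *exact*, meaning that $\mathsf E\{L(\theta)/L(\theta^\star)\}\le 1$ for all $\theta$, and it also has the efficient curvature. A fixed learning rate cannot deliver both properties. We show that both are attainable without a model. The result covers every parameter, in a compact convex set, that minimizes a bounded smooth risk with a uniform quadratic margin, for one or several samples of proportional sizes. We construct a likelihood that is exact at every sample size and whose chi-square likelihood regions have finite-sample coverage. Its posterior is asymptotically normal with the sandwich covariance whenever that matrix is nonsingular. Under a regularity condition, which holds for the AUC with continuous scores, it also discounts false parameter values at the best possible exponential rate. The construction proves existence and is not tuned for moderate samples.

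We also give two converses. Over all distributions, a weighted average of the ROC curve has a nonconstant exact likelihood only if the weight is polynomial, which rules out the partial AUC. And a smooth likelihood for the AUC that stays exact under optional stopping on pairs of scores carries at most the binomial information.

## 1 Introduction

The receiver operating characteristic (ROC) curve describes how well a score separates two groups, and the area under it is its most common summary. If $U$ and $V$ are independent scores from the two groups, the AUC is $\theta^\star=\mathsf P(U>V)$ (Bamber, 1975). The data are $m$ independent copies of $U$ and $n$ of $V$. The AUC is defined without a statistical model, and for scores produced by machine learning there is rarely a credible one.

Wang and Martin (2019) proposed to put a prior on the AUC alone and update it with an exponentiated loss. The resulting Gibbs posterior has no nuisance parameters, but its spread depends on a learning rate. They choose that rate with the bootstrap, and their 95% intervals have coverage near 0.90 in some small-sample simulations. Their reason for leaving Bayes's formula is that a likelihood requires a model. We ask whether it does.

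Call a positive function $L(\theta)$ of the parameter and the data an *exact likelihood* if, for every distribution $P$ under consideration, with true value $\theta^\star$,

$$\mathsf E_P\{L(\theta)/L(\theta^\star)\}\le1\qquad\text{for all }\theta. \tag{1}$$

Most finite-sample guarantees for likelihood and Bayesian inference rest on this inequality. A small learning rate achieves (1) but wastes information. A rate estimated from the data restores efficiency, but only with asymptotic guarantees. The question is whether one function can be both exact and efficient.

Theorem 1 shows that it can, for any minimizer of a bounded smooth risk with a uniform quadratic margin on a compact convex set. This includes the AUC over all pairs of distributions, the volume under the ROC surface, and vector parameters such as the coefficients of a penalized ranking rule. Theorems 2 and 3 show that existence is delicate. Over all distributions, the partial AUC and the sensitivity at a given specificity have no exact likelihood other than a constant. For the AUC, a smooth likelihood that stays exact under optional stopping on pairs can do no better than binomial information, so the efficient likelihood cannot be built one pair at a time.

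Section 2 sets up the problem and reviews related methods. Section 3 gives the construction and the three theorems. Section 4 treats the AUC and other examples, and Section 5 concludes. Proofs are in the appendices.

## 2 Background

### 2.1 Gibbs posterior distributions

We observe $k$ independent samples. Sample $s$ has $n_s$ iid observations from a distribution $P_s$ on a Polish space, and $P=(P_1,\dots,P_k)$ belongs to a class $\mathcal P$. The sample sizes follow a given sequence of designs, with $N=\sum_s n_s$ and $n_s/N\to\lambda_s>0$.

A *kernel* of degree $D$ is a bounded measurable function $f$ of at most $D$ observations from each sample. For any tuple of distributions $G=(G_1,\dots,G_k)$, write $Gf$ for the mean of $f$ under independent sampling from $G$. Write $\mathbb U_Nf$ for the U-statistic, the average of $f$ over all ordered choices of distinct observations. A family $f_\theta$ is *smooth* if it and each of its $\theta$-derivatives are bounded, uniformly in the observations, on a neighborhood of the parameter space.

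**Condition 1.** The set $\Theta\subset\mathbb R^d$ is compact and convex. There are a smooth loss kernel $\ell_\theta$ and a constant $c>0$ such that, for every $P\in\mathcal P$, the value $\theta^\star=\theta(P)$ is interior to $\Theta$ and

$$P\ell_\theta-P\ell_{\theta^\star}\ge c|\theta-\theta^\star|^2,\qquad\theta\in\Theta .$$

The Gibbs posterior with prior density $\pi$ is proportional to $\pi(\theta)\exp(-\omega N\,\mathbb U_N\ell_\theta)$, where $\omega$ is the learning rate (Bissiri et al., 2016).

Put $\psi_\theta=\nabla\ell_\theta$. Let $g_s(x)$ be the first-order projection of $\psi_\theta$ under $G$. That is, fix one argument from sample $s$ at $x$, integrate out the rest, subtract $G\psi_\theta$, and sum over the arguments from sample $s$. Define

$$\Sigma(G,\theta)=\sum_s\lambda_s^{-1}G_s(g_sg_s^\top).$$

This matrix is the mean under $G$ of a smooth kernel $\sigma_\theta$, formed from products of two copies of $\psi_\theta$. At the truth, write

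$$\Sigma=\Sigma(P,\theta^\star),\qquad\Gamma=P\nabla^2\ell_{\theta^\star}\succeq2cI_d,\qquad\Omega=\Gamma^{-1}\Sigma\Gamma^{-1}.$$

The sandwich matrix $\Omega$ is the nonparametric efficiency bound for the risk minimizer.

### 2.2 Exact likelihoods and related methods

Inequality (1) gives Royall's (2000) universal bound on misleading evidence, $\mathsf P\{L(\theta)/L(\theta^\star)\ge t\}\le1/t$. For Gibbs likelihoods it is the strong central condition of van Erven et al. (2015). That condition underlies posterior concentration theory (Grünwald and Mehta, 2020) and the generalized universal inference of Dey et al. (2024). These guarantees use a fixed, sufficiently small learning rate. The data-driven rate of Dey et al. is supported by simulations and asymptotics.

Several methods obtain the right spread asymptotically:

- learning rate calibration (Syring and Martin, 2019; Lyddon et al., 2019; Tanaka, 2026);
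- adjusted likelihoods (Royall and Tsou, 2003);
- quadratic quasi-posteriors (Chernozhukov and Hong, 2003);
- empirical likelihoods (Owen, 2001; Lazar, 2003; Jing et al., 2009).

They do not come with (1), and further tempering cannot in general supply it. Equality holds in (1) at $\theta=\theta^\star$, so the score of a smooth exact likelihood must have mean *exactly* zero under every $P$. Estimated weights generally bias the score, and multiplying by a constant does not remove the bias.

For a bounded mean there are tests and intervals that are valid in finite samples and asymptotically efficient (Romano and Wolf, 2000; Ming et al., 2026; see also Zhu and Duchi, 2026). These assess each null value separately. They do not provide one function, all of whose ratios satisfy (1), that can be combined with any prior.

### 2.3 Validity of a fixed learning rate for the AUC

Wang and Martin (2019) use the loss $\{\theta-1(u>v)\}^2$. In their scaling it gives $L(\theta)=\exp\{-\omega mn(\theta-\hat\theta)^2\}$, where $\hat\theta$ is the Mann–Whitney statistic. With $\delta=\theta-\theta^\star$,

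$$L(\theta)/L(\theta^\star)=\exp[\omega mn\{2\delta(\hat\theta-\theta^\star)-\delta^2\}].$$

Hoeffding's (1963) bound $\mathsf Ee^{t(\hat\theta-\theta^\star)}\le e^{t^2/\{8(m\wedge n)\}}$ shows that (1) holds if $\omega\le2/(m\vee n)$. This is sharp: take distributions for which $(m\wedge n)\hat\theta$ is binomial with success probability $1/2$, and let $\delta\to0$.

So an exact fixed learning rate forces a posterior scale of at least $\{4(m\wedge n)\}^{-1/2}$. In their first simulation example, with $m=n=100$, this is $0.05$. The calibrated value they report is $0.018$.

## 3 An exact likelihood for risk minimizers

### 3.1 Definition

For arbitrary tuples $G,F$ and $\theta\in\Theta$, put

$$K(G,F)=\sum_s\lambda_s\,\mathrm{KL}(G_s\|F_s),\qquad \mathcal I(G,\theta)=\inf\{K(G,F):F\in\mathcal P,\ \theta(F)=\theta\},$$

with $\inf\emptyset=\infty$. Empirical likelihood estimates $\mathcal I$ by plug-in. We instead approximate $\mathcal I$ from below by a polynomial and estimate that polynomial without bias.

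Fix a countable family of real kernels $f_1,f_2,\dots$. Call $(P,\theta)$ *regular* if $P\psi_\theta\ne0$ and

$$\liminf_j\mathcal I(G^j,\theta_j)\ge\mathcal I(P,\theta)\quad\text{whenever }\theta_j\to\theta\text{ and }G^jf_l\to Pf_l\text{ for every }l .$$

This notion is needed only for the exponential rate, and it is verified for examples in Section 4.

**Lemma 1.** *Assume Condition 1. For each integer $r\ge2$ there is a symmetric matrix $W_r(G,\theta)$, polynomial in $\theta$, $G\psi_\theta$, $G\sigma_\theta$ and $Gf_1,\dots,Gf_r$, with the following properties. Put*

$$Q_r(G,\theta)=\tfrac12(G\psi_\theta)^\top W_r(G,\theta)\,(G\psi_\theta).$$

1. *For all $G$ and $\theta\in\Theta$, $\ 0\le Q_r(G,\theta)\le\mathcal I(G,\theta)$.*
2. *If $G\psi_\theta=0$, then $(1-2/r)B\preceq W_r(G,\theta)\preceq B$, where $B=\{\Sigma(G,\theta)+I_d/r\}^{-1}$.*
3. *At every regular pair, $Q_r(P,\theta)\to\mathcal I(P,\theta)$ as $r\to\infty$.*

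*Proof.* See Appendix A.1. ∎

A product of kernel means is the mean of the product of those kernels, evaluated on disjoint observations. Hence $Q_r(G,\theta)=Gq_{r,\theta}$ for a smooth kernel $q_{r,\theta}$. With a small constant $\kappa>0$, specified in Appendix A.3, define

$$\ell^{(r)}_\theta=\Bigl(1-\frac1r\Bigr)q_{r,\theta}+\frac\kappa r\,\ell_\theta,\qquad L_{N,r}(\theta)=\exp\bigl(-N\,\mathbb U_N\ell^{(r)}_\theta\bigr). \tag{2}$$

This is a Gibbs likelihood for a new loss, with learning rate one. The matrix $W_r$ acts as a learning rate that depends on $\theta$ and is learned from observations other than those it weights. Near the truth, the construction resembles the continuously updated moment criterion of Hansen et al. (1996), with own-observation terms deleted as in jackknife moment estimation.

Our likelihood is $L_N=L_{N,r(N)}$, where $r(N)\to\infty$ slowly. We set $L_N\equiv1$ until $N$ is large enough for $r=2$.

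### 3.2 Finite-sample and asymptotic properties

The main tool is a bound on the moment generating function of an arbitrary U-statistic.

**Lemma 2.** *Let $f$ be a kernel of degree $D$ with $|f|\le b$. Let $n_0=\min_sn_s$, and let $\varepsilon\in(0,1/2)$ satisfy $\varepsilon n_0\ge D$. Then, for every $P$,*

$$\log\mathsf E_P\,e^{\mathbb U_Nf}\le\sup_G\Bigl\{Gf-(1-2\varepsilon)\sum_sn_s\mathrm{KL}(G_s\|P_s)\Bigr\}+\Bigl(\frac{bD}{\varepsilon n_0}\Bigr)^2 .$$

*Proof.* See Appendix A.2. ∎

The proof adapts the conditioning argument used in correlation rounding (Raghavendra and Tan, 2012; Jain et al., 2019) and in entropic de Finetti theorems (Berta et al., 2024). What matters here is that the remainder is *quadratic* in $b$. For a log-likelihood ratio it is then $O(|\theta-\theta^\star|^2)$, which the margin absorbs even when $\theta$ is arbitrarily close to $\theta^\star$.

Let $\chi^2_{d,\alpha}$ be the upper $\alpha$ quantile of the chi-square distribution, and define

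$$C_N(\alpha)=\bigl\{\theta\in\Theta:\ 2\log\{\max\nolimits_\Theta L_N/L_N(\theta)\}\le\chi^2_{d,\alpha}\bigr\}.$$

**Theorem 1.** *Assume Condition 1 and fix $\alpha_0\in(0,1)$. The sequence $r(N)$ can be chosen so that the following hold for every $P\in\mathcal P$.*

*(a) Exactness. For every $N$ and $\theta\in\Theta$, $\ \mathsf E_P\{L_N(\theta)/L_N(\theta^\star)\}\le1$.*

*(b) Coverage. For every $N$ and $\alpha\le\alpha_0$, $\ \mathsf P\{\theta^\star\in C_N(\alpha)\}\ge1-\alpha$.*

*(c) Efficiency. Suppose $\Sigma$ is nonsingular, and the prior density $\pi$ is bounded and is positive and continuous at $\theta^\star$. Then the total variation distance between the posterior $\Pi_N(d\theta)\propto L_N(\theta)\pi(\theta)\,d\theta$ and*

$$\mathsf N\bigl(\theta^\star-\Gamma^{-1}\mathbb U_N\psi_{\theta^\star},\ \Omega/N\bigr)$$

*tends to zero in probability. The coverage of $C_N(\alpha)$ tends to $1-\alpha$, and so does its posterior probability, in probability.*

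*(d) Optimal rate. If $(P,\theta)$ is regular, then in probability*

$$N^{-1}\log\{L_N(\theta^\star)/L_N(\theta)\}\to\mathcal I(P,\theta).$$

*No sequence of exact likelihoods does better. For any such sequence, any $\theta$ and any $t>\mathcal I(P,\theta)$, the probability that the left side exceeds $t$ tends to zero.*

*Proof.* See Appendix A.3. ∎

We make four remarks.

- Part (a) covers all priors at once. Integrating it and applying Markov's inequality shows that $\{\theta:L_N(\theta)>\alpha\int L_N\,d\Pi\}$ has coverage at least $1-\alpha$ for every prior $\Pi$. This is the set on which the posterior density relative to the prior exceeds $\alpha$.

- Exact likelihoods from independent studies can be multiplied, even if the studies share nothing but $\theta^\star$. The ratios of the running product form a supermartingale, so the number of studies may depend on the data.

- Under a flat prior, $C_N(\alpha)$ is a highest posterior density region. Parts (b) and (c) therefore give the agreement between credibility and coverage that learning rate calibration aims for, with coverage guaranteed at every $N$. As in Romano and Wolf (2000), the price is conservatism in small samples.

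- The loss in Condition 1 is necessary in the following sense. The proof shows that, for large $N$, the right side of (a) can be replaced by $\exp(-c_N|\theta-\theta^\star|^2)$ with $c_N>0$. Conversely, suppose some $L$ with smooth logarithm satisfies such a bound at a single design. Then $-\log L$ satisfies the margin inequality, by Jensen's inequality.

### 3.3 Limits on existence

Return to two samples of real scores. Let $\varphi$ be the distribution function of a probability measure on $(0,1)$, and put

$$\theta_\varphi(P)=\mathsf E\,\varphi\{F_V(U)\},\qquad F_V(u)=\mathsf P(V<u).$$

For continuous scores, this is the average sensitivity when the specificity is drawn from $\varphi$ (Wieand et al., 1989). The choice $\varphi(t)=t$ gives the AUC. The choice $\varphi(t)=(t-t_0)_+/(1-t_0)$ gives the normalized partial AUC, and $\varphi(t)=1(t\ge t_0)$ gives the sensitivity at specificity $t_0$.

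**Theorem 2.** *Fix $m,n\ge1$, and let $\mathcal P$ contain all pairs of distributions with $\theta_\varphi(P)\in(0,1)$. There is an exact likelihood on $(0,1)$ that is nonconstant in $\theta$ for some data set if and only if $\varphi$ is a polynomial of degree at most $n$. No continuity in $\theta$ is assumed.*

*Proof.* See Appendix B. ∎

If $\varphi$ is a polynomial, then $\theta_\varphi$ is the mean of a kernel, and Theorem 1 applies with squared error loss. So each summary in this family has either an efficient exact likelihood or only constant ones. Algebraic obstructions of a similar kind occur in multi-observation elicitation (Casalaina-Martin et al., 2017).

A model-based likelihood also satisfies (1) at stopping times. For the AUC, this property has a cost.

**Theorem 3.** *Let the scores arrive in pairs $(U_i,V_i)$. Let $L_n(\theta)$, $\theta\in(0,1)$, be a positive function of the first $n$ pairs, with $L_0\equiv1$. Suppose $\log L_n$ has two continuous $\theta$-derivatives, bounded uniformly in the data on compact subintervals. Suppose $L_T$ satisfies (1) for every bounded stopping time $T$ and every pair of distributions with AUC in $(0,1)$. Then, for every such pair,*

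$$\mathsf E\{\partial_\theta\log L_n(\theta^\star)\}^2\le-\mathsf E\,\partial_\theta^2\log L_n(\theta^\star)\le\frac{n}{\theta^\star(1-\theta^\star)} .$$

*Proof.* See Appendix C. ∎

The binomial likelihood of the indicators $1(U_i>V_i)$ attains this bound. When $U$ and $V$ have the same continuous distribution, the bound is $4n$, while the efficient information is $6n$.

## 4 Examples

### 4.1 The AUC

Take $\ell_\theta=\{\theta-1(u>v)\}^2$, and let $\mathcal P$ contain all pairs of distributions. Take $\Theta=[-1,2]$, so that every possible AUC is interior; the prior can still be supported on $[0,1]$. Condition 1 holds with $c=1$. Let $\tau_{10}$ and $\tau_{01}$ be the variances of $\mathsf P(U>V\mid U)$ and $\mathsf P(U>V\mid V)$.

**Corollary 1.** *If $m/(m+n)\to\lambda\in(0,1)$, there is a likelihood for the AUC, depending only on the ranks, that satisfies parts (a) and (b) of Theorem 1 for all distributions. If $\tau_{10}+\tau_{01}>0$, part (c) holds with the normal approximation*

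$$\mathsf N\Bigl(\hat\theta,\ \frac1{m+n}\Bigl\{\frac{\tau_{10}}\lambda+\frac{\tau_{01}}{1-\lambda}\Bigr\}\Bigr).$$

*If the scores are continuous, the limit in part (d) holds for every $\theta\in(0,1)$.*

*Proof.* See Appendix D. ∎

This is the variance that Wang and Martin (2019) target with their large-sample learning rate.

### 4.2 Other parameters

Parts (a)–(c) apply, with squared error loss, to any vector of kernel means. Examples are the volume under the ROC surface and the AUCs of several classifiers evaluated on the same subjects. In the second case the posterior recovers the full covariance matrix, which a scalar learning rate generally cannot do.

All four parts apply when the sample spaces are compact, $\mathcal P$ contains all distributions, and the loss in Condition 1 is jointly continuous and convex in $\theta$. An example is the ranking loss $\log\{1+e^{-\theta^\top(u-v)}\}+\beta|\theta|^2$, with $\beta>0$, bounded predictors and $\Theta$ a large ball.

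To check regularity at $\theta\ne\theta^\star$, note that convexity gives $P\psi_\theta\ne0$. Let the $f_l$ be continuous functions that determine weak convergence. If $\theta(F^j)=\theta_j\to\theta$, then a subsequence of $F^j$ converges weakly to some $F$ with $\theta(F)=\theta$. The claim follows because $K$ is jointly lower semicontinuous.

## 5 Conclusion

A parameter that satisfies Condition 1 has a likelihood that is both exact and asymptotically efficient, with no model for the data. The conflict between safe and efficient learning rates comes from keeping the loss fixed. The AUC has such a likelihood, while the partial AUC has no informative exact likelihood at any sample size.

Theorem 1 is an existence result. We have not computed the sample sizes at which $r(N)$ increases, and the proof would give very large values. A version that is sharp at moderate sample sizes remains to be found. For rank-based likelihoods at given $(m,n)$, inequality (1) is a convex constraint on $\log L$, which may make numerical optimization possible.

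## Appendix A Proof of Theorem 1

We use two facts about a kernel $f$ of fixed degree (Hoeffding, 1948, 1963). Both hold uniformly in $P$.

- The variable $\sqrt N(\mathbb U_Nf-Pf)$ is sub-Gaussian with scale $C\|f\|_\infty$.
- The difference $\mathbb U_Nf-Pf$ equals the sum of the sample averages of its first-order projections, plus a remainder of $L^2$ norm at most $C\|f\|_\infty/N$.

Pinsker's inequality also gives

$$|Gf-Ff|\le C\|f\|_\infty K(G,F)^{1/2}. \tag{3}$$

### A.1 Proof of Lemma 1

Write $\mu=G\psi_\theta$ and $S=\Sigma(G,\theta)$. Every $F\in\mathcal P$ with $\theta(F)=\theta$ has $F\psi_\theta=0$. So (3) gives $\mathcal I(G,\theta)\ge\gamma|\mu|^2$ for a constant $\gamma>0$.

*A local bound.* We claim there is $\rho_r\in(0,1/r]$ such that, for all $G$ and $\theta$,

$$\mathcal I(G,\theta)\ge\tfrac12\mu^\top(S+I_d/r)^{-1}\mu\qquad\text{if }|\mu|\le\rho_r. \tag{4}$$

Put $t=(S+I_d/r)^{-1}\mu$. Then $|t|\le r|\mu|$, and the right side of (4) equals $t^\top\mu/2\le C|t|^2$. Let $F\psi_\theta=0$ and $K=K(G,F)$. We may assume $K\le t^\top\mu/2$, since otherwise there is nothing to prove for this $F$.

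Expand each factor $F_s$ of the product measure as $G_s+(F_s-G_s)$. By Pinsker's inequality, the terms containing two or more differences are $O(K)$. Hence

$$0=\mu+\sum_sF_sg_s+O(K).$$

Let $u_s=t^\top g_s/\lambda_s$. Then $G_su_s=0$, and $|u_s|\le1/2$ when $|t|$ is small. The variational formula for relative entropy gives

$$\mathrm{KL}(G_s\|F_s)\ge G_s\log(1+u_s)-\log F_s(1+u_s)\ge-\tfrac12G_su_s^2-F_su_s-C|t|^3 .$$

Multiply by $\lambda_s$ and sum, using $K\le C|t|^2$:

$$K\ge t^\top\mu-\tfrac12t^\top St-C|t|^3=\tfrac12t^\top\mu+\frac{|t|^2}{2r}-C|t|^3 .$$

For small $|\mu|$ this is at least $t^\top\mu/2$, which proves (4).

*A global bound.* For $y\in\mathbb R^r$, define the nonnegative Lipschitz function

$$i_r(y,\theta)=r\wedge\inf_{G',\,\theta'\in\Theta}\Bigl\{\mathcal I(G',\theta')+r|\theta-\theta'|+r\sum_{l\le r}|y_l-G'f_l|\Bigr\}.$$

At $y=(Gf_l)_{l\le r}$ it is at most $\mathcal I(G,\theta)$.

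At a regular pair it converges to $\mathcal I(P,\theta)$. If not, there are $a<\mathcal I(P,\theta)$ and, along a subsequence, pairs $(G^r,\theta_r)$ satisfying $\mathcal I(G^r,\theta_r)<a$, $|\theta_r-\theta|<a/r$ and $|G^rf_l-Pf_l|<a/r$ for $l\le r$. This contradicts regularity.

*Combining the bounds.* Let $\chi(\mu)\in[0,1]$ be continuous, equal to one for $|\mu|\le\rho_r/2$ and to zero for $|\mu|\ge\rho_r$. For $z=(\mu,S,y,\theta)$, put

$$W^*(z)=\chi(\mu)(S+I_d/r)^{-1}+2\{1-\chi(\mu)\}\max\{i_r(y,\theta)/|\mu|^2,\ \gamma\}\,I_d .$$

Let $z(G,\theta)=(G\psi_\theta,\Sigma(G,\theta),(Gf_l)_{l\le r},\theta)$. These points lie in a compact set on which $S\succeq0$. On that set, $W^*$ is continuous and $W^*\succeq\beta_rI_d$ for some $\beta_r>0$.

By the Weierstrass theorem, there is a symmetric matrix polynomial within $\beta_r/r$ of $(1-1/r)W^*$ on this set. Let $W_r(G,\theta)$ be its value at $z(G,\theta)$. Then

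$$(1-2/r)W^*\preceq W_r\preceq W^*.$$

The quantity $\mu^\top W^*\mu/2$ is a convex combination of lower bounds on $\mathcal I(G,\theta)$, which gives property 1. Property 2 follows from $\chi(0)=1$. At a regular pair, $\chi(\mu)=0$ for large $r$, which gives property 3. ∎

### A.2 Proof of Lemma 2

Let $\mathbb P$ be the law of the data, and define $\mathbb Q$ by $d\mathbb Q\propto e^{\mathbb U_Nf}d\mathbb P$. Then

$$\log\mathsf E_Pe^{\mathbb U_Nf}=\mathsf E_{\mathbb Q}\mathbb U_Nf-\mathrm{KL}(\mathbb Q\|\mathbb P).$$

The law $\mathbb Q$ is exchangeable within each sample. Its density is bounded, so all relative entropies below are finite. For the rest of this proof, expectations and conditional laws refer to $\mathbb Q$.

Let $M=\lfloor\varepsilon n_0/D\rfloor\ge\varepsilon n_0/(2D)$. For $1\le j\le M$, let block $B_j$ consist of observations $(j-1)D+1,\dots,jD$ from each sample. Let $\mathcal F_j$ be generated by the first $j$ blocks. Given $\mathcal F_j$, all remaining observations in sample $s$ have the same conditional law, which we call $G^j_s$. Put

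$$a_s^j=\mathsf E\,\mathrm{KL}(G_s^j\|P_s),\qquad a^j=\sum_sa^j_s .$$

By convexity, the expected divergence of a conditional law from $P_s$ increases as more is conditioned on. Thus $a_s^j$ increases with $j$. The chain rule, with the first $M$ blocks revealed first, gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\sum_s(n_s-MD)a_s^M\ge(1-\varepsilon)\sum_sn_sa_s^M .$$

For $0\le j<M$, let $t_j$ be the expected divergence of the law of $B_{j+1}$ given $\mathcal F_j$ from the product of its marginals. Then $t_j+Da^j$ is the expected divergence of that law from $\bigotimes_sP_s^{\otimes D}$.

Expand this last divergence by the chain rule. Each observation from sample $s$ contributes at most $a_s^{j+1}$. Indeed, it can be exchanged with the last observation of that sample, and the conditioning can then be enlarged to $\mathcal F_{j+1}$. Hence $t_j\le D(a^{j+1}-a^j)$, and some $j<M$ has $t_j\le Da^M/M$.

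Let $A$ be the supremum in the lemma. For this $j$, exchangeability and Pinsker's inequality give

$$\mathsf E\,\mathbb U_Nf=\mathsf Ef(B_{j+1})\le\mathsf E\,G^jf+b\sqrt{2t_j}\le A+(1-2\varepsilon)\sum_sn_sa_s^M+b\sqrt{2Da^M/M}.$$

Subtracting the lower bound on $\mathrm{KL}(\mathbb Q\|\mathbb P)$, we obtain

$$\log\mathsf E_Pe^{\mathbb U_Nf}\le A-\varepsilon n_0a^M+b\sqrt{2Da^M/M}\le A+\frac{b^2D}{2\varepsilon n_0M}\le A+\Bigl(\frac{bD}{\varepsilon n_0}\Bigr)^2.\qquad∎$$

### A.3 Completion of the proof

Put $\delta=|\theta-\theta^\star|$. By Condition 1 and (3), there are constants $C_0,C_1$ such that, for all $G$,

$$G(\ell_{\theta^\star}-\ell_\theta)\le-c\delta^2+C_0\delta K(G,P)^{1/2}\le-\tfrac c2\delta^2+C_1K(G,P).$$

The eigenvalues of $\Omega\Gamma=\Gamma^{-1}\Sigma$ are bounded by a constant $C_2$, uniformly over $\mathcal P$. Choose $\kappa>0$ with $\kappa C_1\le1/4$ and $\kappa C_2\le1/2$.

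In Steps 1–4, $r$ is fixed. Constants and lower bounds on $N$ may depend on $r$, but not on $P$ or $\theta$.

*Step 1: exactness.* By Lemma 1, $Q_r(G,\theta^\star)\le\mathcal I(G,\theta^\star)\le K(G,P)$ and $Q_r(G,\theta)\ge0$. Therefore

$$G(\ell^{(r)}_{\theta^\star}-\ell^{(r)}_\theta)\le\Bigl(1-\frac3{4r}\Bigr)K(G,P)-\frac{\kappa c}{2r}\delta^2 .$$

Let $1\le p\le p_r=1+1/(4r)$. Apply Lemma 2 to $f=pN(\ell^{(r)}_{\theta^\star}-\ell^{(r)}_\theta)$, with $\varepsilon=1/(8r)$ and $b\le CN\delta$. For large $N$,

$$p\Bigl(1-\frac3{4r}\Bigr)N\lambda_s\le\Bigl(1-\frac1{2r}\Bigr)N\lambda_s\le(1-2\varepsilon)n_s .$$

So the supremum in Lemma 2 is at most $-\kappa cN\delta^2/(2r)$, and the remainder is at most $C\delta^2$.

Define $\Lambda(h)=\log\{L_{N,r}(\theta^\star+h/\sqrt N)/L_{N,r}(\theta^\star)\}$ on $H_N=\sqrt N(\Theta-\theta^\star)$. We have shown that, for large $N$ and some $c'>0$,

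$$\mathsf E\,e^{p\Lambda(h)}\le e^{-c'|h|^2},\qquad h\in H_N,\quad1\le p\le p_r. \tag{5}$$

Taking $p=1$ gives exactness.

*Step 2: a maximal inequality.* The Hessian of $\Lambda$ is bounded. Since $P\nabla\ell^{(r)}_{\theta^\star}=0$, the vector $Z=\nabla\Lambda(0)$ is uniformly sub-Gaussian. For $h,h_0\in H_N$ with $|h-h_0|\le1$,

$$\Lambda(h)\le\Lambda(h_0)+|Z|+C(1+|h_0|).$$

Fix $p\in(1,p_r)$. Hölder's inequality and (5) bound the expected supremum of $e^{p\Lambda}$ over this ball by $C\exp(-c'p|h_0|^2/p_r+C|h_0|)$. Summing over a maximal 1-separated subset of $H_N$ gives, for some $c''>0$,

$$\mathsf E\sup_{h\in H_N,\ |h|\ge M}e^{p\Lambda(h)}\le Ce^{-c''M^2},\qquad M\ge0. \tag{6}$$

*Step 3: local expansion.* Put $W=W_r(P,\theta^\star)$ and

$$A_r=(1-1/r)\Gamma W\Gamma+(\kappa/r)\Gamma,\qquad\zeta=-\sqrt N\,\Gamma^{-1}\mathbb U_N\psi_{\theta^\star}.$$

Since $P\psi_{\theta^\star}=0$, we have $P\nabla^2\ell^{(r)}_{\theta^\star}=A_r$. For the same reason,

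$$\nabla_\theta Q_r(G,\theta^\star)=\Gamma W\,G\psi_{\theta^\star}+O\Bigl(\sum_s\|G_s-P_s\|_{\rm TV}^2\Bigr).$$

So the kernel $\nabla q_{r,\theta^\star}-\Gamma W\psi_{\theta^\star}$ has mean zero and vanishing first-order projections. It follows that $Z=A_r\zeta+O(N^{-1/2})$ in $L^2$.

The third derivatives of $\Lambda$ are $O(N^{-1/2})$. Hence, for each $M$,

$$\sup_{h\in H_N,\ |h|\le M}\bigl|\Lambda(h)-h^\top A_r\zeta+\tfrac12h^\top A_rh\bigr|\to0 \tag{7}$$

in probability, uniformly over $\mathcal P$. Also, property 2 of Lemma 1 gives $\Sigma^{1/2}W\Sigma^{1/2}\preceq I_d$. With the choice of $\kappa$, this yields

$$\Omega^{1/2}A_r\Omega^{1/2}\preceq\{1-1/(2r)\}I_d. \tag{8}$$

*Step 4: coverage.* Let $x_0=\chi^2_{d,\alpha_0}>0$ and $R=2\sup_{H_N}\Lambda$. We show that, for large $N$,

$$\mathsf P(R>x)\le\mathsf P(\chi^2_d>x)\qquad\text{for all }x\ge x_0\text{ and }P\in\mathcal P. \tag{9}$$

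By (6), the left side is at most $Ce^{-px/2}$. Since $p>1$, this proves (9) for all $x$ above some constant $x_1$.

Suppose (9) fails along a sequence $N\to\infty$, at distributions $P^N$ and points $x_N\in[x_0,x_1]$. Pass to a subsequence on which $x_N\to x$ and the matrices $A_r$ and $\Omega$ converge. By the Lindeberg theorem, $\zeta$ converges in law to a centered normal vector with the limiting covariance.

By (6), the probability that $\Lambda$ is positive somewhere outside $\{|h|\le M\}$ is at most $Ce^{-c''M^2}$. Inside this ball, (7) gives $2\Lambda\le\zeta^\top A_r\zeta+o_P(1)$. Letting $M\to\infty$ and using (8),

$$\limsup\mathsf P(R>x_N)\le\mathsf P\bigl[\{1-1/(2r)\}\chi_d^2\ge x\bigr]<\mathsf P(\chi^2_d>x).$$

This is a contradiction, so (9) holds.

*Step 5: choice of $r(N)$.* By (5) and (6), we can choose $M_r\ge r$ so that, for all large $N$,

$$\mathsf E\int_{H_N\cap\{|h|>M_r\}}e^{\Lambda(h)}dh\le\frac1r,\qquad\mathsf P\Bigl(\sup_{|h|>M_r}\Lambda(h)\ge0\Bigr)\le\frac1r .$$

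Choose increasing integers $N_r$ such that the following hold for all $N\ge N_r$ and $P\in\mathcal P$:

- the two bounds just displayed, together with (5) and (9);
- the supremum in (7), with $M=M_r$, exceeds $1/r$ with probability at most $1/r$;
- the variance of $\mathbb U_N(\ell^{(r)}_\theta-\ell^{(r)}_{\theta^\star})$ is at most $1/r$ for every $\theta$.

Let $r(N)$ be the largest $r$ with $N_r\le N$. Parts (a) and (b) follow from (5) and (9). They are trivial for $N<N_2$, where $L_N\equiv1$.

For (c), property 2 of Lemma 1 gives $A_{r(N)}\to\Omega^{-1}$, and $\zeta$ converges in law to $\mathsf N(0,\Omega)$. The bounds above then imply

$$\int\Bigl|1_{H_N}(h)\,\pi(\theta^\star+h/\sqrt N)\,e^{\Lambda(h)}-\pi(\theta^\star)\,e^{h^\top\Omega^{-1}\zeta-h^\top\Omega^{-1}h/2}\Bigr|\,dh\to0$$

in probability. Normalizing gives the normal approximation. The same bounds show that, uniformly for bounded $h$,

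$$R-2\Lambda(h)=(h-\zeta)^\top\Omega^{-1}(h-\zeta)+o_P(1).$$

This gives both statements about $C_N(\alpha)$.

For (d), the variable $N^{-1}\log\{L_N(\theta^\star)/L_N(\theta)\}$ has variance at most $1/r$, where $r=r(N)$. Its mean is

$$(1-1/r)Q_r(P,\theta)+(\kappa/r)P(\ell_\theta-\ell_{\theta^\star}),$$

which tends to $\mathcal I(P,\theta)$ by Lemma 1.

Finally, let $\tilde L_N$ be any exact sequence, and let $t>\mathcal I(P,\theta)$. Choose $F\in\mathcal P$ with $\theta(F)=\theta$ and $K(P,F)<t$. Let $Y_N$ be the product, over all observations, of the density of the absolutely continuous part of $F_s$ with respect to $P_s$. Then

$$\mathsf E_P\{Y_N\tilde L_N(\theta^\star)/\tilde L_N(\theta)\}\le\mathsf E_F\{\tilde L_N(\theta^\star)/\tilde L_N(\theta)\}\le1 .$$

The law of large numbers gives $N^{-1}\log Y_N\to-K(P,F)$ under $P$. Markov's inequality completes the proof. ∎

## Appendix B Proof of Theorem 2

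If $\varphi$ is a polynomial of degree at most $n$, then $\theta_\varphi$ has a bounded unbiased estimator $\tilde\theta$. By Hoeffding's lemma, $\exp\{-\omega(\theta-\tilde\theta)^2\}$ is exact for small $\omega>0$.

Conversely, let $L$ be exact and fix a data set. For a sufficiently large $M>m+n$, choose points

$$u_0\le v_0<u_1\le v_1<\dots<u_M\le v_M<u_{M+1}$$

such that the observed $U$ values are among the $u_i$ and the observed $V$ values are among the $v_i$. Consider distributions that give positive mass to each of these points and to no others. Parametrize them by $p_i=\mathsf P(U=u_i)$ and $g_i=\mathsf P(V<u_i)$, where $0<g_1<\dots<g_M<1$. Then

$$\theta_\varphi=\sum_{i=1}^Mp_i\varphi(g_i)+p_{M+1}.$$

The function $T_\theta(p,g)=\mathsf E\log L(\theta)$ is a polynomial. It is homogeneous of degree $m$ in $p$ and has total degree at most $n$ in $g$.

Suppose first that $T_\theta$ does not depend on $\theta$. Under a distribution with $\theta_\varphi=\theta$, the ratio $L(\theta')/L(\theta)$ then has mean at most one and expected logarithm zero. So it equals one almost surely, and in particular on our data set. It therefore suffices to show that if $T_\theta$ does depend on $\theta$, then $\varphi$ is a polynomial of degree at most $n$.

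*A polynomial that vanishes on a level set.* Repeated bisection gives $a_j,b_j\to\theta\in(0,1)$ with $T_{a_j}\ne T_{b_j}$. These polynomials lie in a finite-dimensional space. So along a subsequence,

$$(T_{b_j}-T_{a_j})/\|T_{b_j}-T_{a_j}\|\to S\ne0.$$

By Jensen's inequality, $T_{b_j}-T_{a_j}$ is nonpositive where $\theta_\varphi=a_j$ and nonnegative where $\theta_\varphi=b_j$. A distribution with $\theta_\varphi=\theta$ is a limit of distributions of both kinds, obtained by moving mass between $u_0$ and $u_{M+1}$. Hence $S=0$ wherever $\theta_\varphi=\theta$.

Define the linear form

$$\mathcal L_y(p)=-\theta p_0+\sum_{i=1}^M(y_i-\theta)p_i+(1-\theta)p_{M+1}.$$

For real $y$, its zero set meets the positive orthant in a nonempty relatively open set. So $\mathcal L_y$ divides $S(\cdot,g)$ whenever $g$ is increasing in $(0,1)$ and $y_i=\varphi(g_i)$ for each $i$.

Let $X\subset\mathbb C^{2M}$ be the set of $(g,y)$ such that $\mathcal L_y$ divides $S(\cdot,g)$. Solving $\mathcal L_y=0$ for $p_0$ shows that $X$ is algebraic. Distinct $y$ give nonproportional forms. So for generic $g$, the fiber of $X$ over $g$ has at most $m$ points.

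*The function $\varphi$ is rational.* For an open interval $J\subset(0,1)$, let $\mathcal C(J)\subset\mathbb C^2$ be the Zariski closure of the graph of $\varphi$ over $J$. A polynomial that vanishes on a product of sets vanishes on the product of their closures. Hence

$$X\supset\mathcal C(J_1)\times\dots\times\mathcal C(J_M)\qquad\text{whenever }J_1<\dots<J_M. \tag{10}$$

Each $\mathcal C(J)$ is of one of two types. Either it has at least two points over all but finitely many abscissas, or it is the graph of a rational function apart from finitely many fibers. If every interval were of the first type, (10) would give at least $2^M>m$ points in a generic fiber of $X$. So $\varphi$ agrees with a rational function $\rho$ on some interval $J$.

Suppose $\varphi\ne\rho$ at some point of $(0,1)$. Since $\varphi$ is monotone, there is then an interval $J'$, disjoint from $J$, on which $\varphi$ and $\rho$ differ everywhere. For each subinterval $J''\subset J'$, the set $\mathcal C(J'')$ has a point off the graph of $\rho$ over all but finitely many abscissas.

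For $j=0,\dots,M$, apply (10) with $j$ subintervals of $J$ and $M-j$ subintervals of $J'$. For generic $g$, this gives a point of the fiber with $y_i=\rho(g_i)$ for exactly $j$ indices. These are $M+1>m$ distinct points, a contradiction. Thus $\varphi=\rho$ on $(0,1)$.

*The function $\varphi$ is a polynomial.* Write $\rho=a/b$ with $a$ and $b$ coprime polynomials. Substitute $y_i=\rho(g_i)$ into $\mathcal L_y$ and multiply by $\prod_ib(g_i)$. The result is linear in $p$, and its coefficients are polynomials in $g$ with no common factor. It divides $S$ over the field $\mathbb C(g)$, and hence in $\mathbb C[g,p]$ by Gauss's lemma.

Its degree in $g$ is therefore at most $n$. The coefficient of $p_0$ has degree $M\deg b$, and $M>n$, so $b$ is constant. The coefficient of $p_1$ then gives $\deg a\le n$. Since $\varphi$ is continuous at 0 and 1, the proof is complete. ∎

## Appendix C Proof of Theorem 3

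Write $S_n(\theta)=\partial_\theta\log L_n(\theta)$. For each bounded stopping time $T$, the map $\theta\mapsto\mathsf E\{L_T(\theta)/L_T(\theta^\star)\}$ is maximized at $\theta^\star$. Its first two derivatives there give

$$\mathsf ES_T(\theta^\star)=0,\qquad\mathsf ES_T(\theta^\star)^2\le-\mathsf ES_T'(\theta^\star). \tag{11}$$

Fix $\theta$ and the first $i-1$ pairs. Let $e(u,v)$ be the increment $S_i(\theta)-S_{i-1}(\theta)$ when the next pair is $(u,v)$. Compare the stopping time $i-1$ with the one that takes one more step on this particular history. By (11), $e$ has mean zero under every finitely supported pair of distributions that has AUC $\theta$ and gives the history positive probability.

We show that $e$ is a multiple of $1(u>v)-\theta$, a form of Osband's principle (see Fissler and Ziegel, 2016). Take finite supports $\mathcal U$ and $\mathcal V$ containing the history. Arrange that $\mathcal U$ has a point below $\mathcal V$, a point above $\mathcal V$, and a point between two points of $\mathcal V$. Regard $e$ and $H(u,v)=1(u>v)-\theta$ as matrices on $\mathcal U\times\mathcal V$.

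For a positive probability vector $q$, the vector $Hq$ has entries of both signs. Moreover, $p^\top eq=0$ for every positive $p$ with $p^\top Hq=0$. Hence $eq=c(q)Hq$ for some scalar $c(q)$.

The lowest row of $Hq$ equals $-\theta$, so $c(q)$ is affine in $q$. The row for the intermediate point is a nonconstant affine function of $q$, and its product with $c(q)$ is affine. So $c$ is constant. Since the supports can be enlarged arbitrarily,

$$S_n(\theta)=\sum_{i=1}^nc_i(\theta)\{1(U_i>V_i)-\theta\},$$

where $c_i(\theta)$ depends only on the first $i-1$ pairs. Evaluating the increment at $(u,v)=(1,0)$ shows that $c_i$ is measurable and differentiable, with the same boundedness as $S_i$.

Now take any $P$. Put $w=\theta^\star(1-\theta^\star)$ and $J_n=\sum_i\mathsf Ec_i(\theta^\star)$. Then $-\mathsf ES_n'(\theta^\star)=J_n$. By (11) and the Cauchy–Schwarz inequality,

$$wJ_n^2/n\le w\sum_i\mathsf Ec_i(\theta^\star)^2=\mathsf ES_n(\theta^\star)^2\le J_n .$$

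Hence $J_n\le n/w$. ∎

## Appendix D Proof of Corollary 1

For a pair $G$, let $H_G$ be the average of its two distribution functions. Let $\tilde G$ be the pair of laws of $H_G(U)$ and $H_G(V)$. The moments of these laws are means of rank kernels. For example, $\mathsf EH_G(U)^a$ is the mean of

$$\prod_{l=1}^a\tfrac12\{1(U_l\le U)+1(V_l\le U)\}.$$

Use these kernels as the $f_l$. Then every kernel in (2) depends only on ranks, and the normal approximation follows by substitution in Theorem 1.

It remains to check regularity when $P$ is continuous and $\theta\in(0,1)\setminus\{\theta^\star\}$. Clearly $P\psi_\theta\ne0$. Suppose $G^jf_l\to Pf_l$ for all $l$, so that $\tilde G^j\to\tilde P$ weakly. Suppose also that $F^j$ has AUC $\theta_j\to\theta$ and that $K(G^j,F^j)\to t<\infty$. We must show $\mathcal I(P,\theta)\le t$.

Push $F^j$ forward by $H_{G^j}$, and let $\tilde F$ be a subsequential weak limit on $[0,1]$. Data processing, lower semicontinuity of $K$ and the portmanteau theorem give

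$$K(\tilde P,\tilde F)\le t,\qquad\tilde F(U>V)\le\theta\le\tilde F(U\ge V).$$

Choose $\beta\in[0,1]$ with $\tilde F(U>V)+\beta\tilde F(U=V)=\theta$.

The pair $\tilde P$ has no atoms, so moving the atoms of $\tilde F$ does not change $K(\tilde P,\tilde F)$. Move each $V$-atom from $x$ to $x_\eta=\eta+(1-2\eta)x$. Split each $U$-atom at $x$, sending a fraction $\beta$ to $x_\eta+\eta/2$ and the rest to $x_\eta-\eta/2$. The new pair is supported in $(0,1)$, and its AUC tends to $\theta$ as $\eta\to0$.

The quantile function of $H_P$ is strictly increasing and maps $\tilde P$ to $P$. Applying it gives pairs $F^\eta$ on $\mathbb R$ with $K(P,F^\eta)\le t$ and AUC tending to $\theta$.

Finally, mix the first component of $F^\eta$ with a point mass far to the right or left, so that the AUC is exactly $\theta$. Since $0<\theta<1$, the required weight $w$ tends to zero. The divergence increases by at most $-\log(1-w)$, so $\mathcal I(P,\theta)\le t$. ∎

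## References

Bamber, D. (1975). The area above the ordinal dominance graph and the area below the receiver operating characteristic graph. *J. Math. Psych.* 12, 387–415.

Berta, M., Gavalakis, L. and Kontoyiannis, I. (2024). A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360.

Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016). A general framework for updating belief distributions. *J. R. Stat. Soc. B* 78, 1103–1130.

Casalaina-Martin, S., Frongillo, R., Morgan, T. and Waggoner, B. (2017). Multi-observation elicitation. *Proc. COLT*.

Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *J. Econometrics* 115, 293–346.

Dey, N., Martin, R. and Williams, J. P. (2024). Generalized universal inference on risk minimizers. arXiv:2402.00202.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Ann. Statist.* 44, 1680–1707.

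Grünwald, P. D. and Mehta, N. A. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *J. Mach. Learn. Res.* 21.

Hansen, L. P., Heaton, J. and Yaron, A. (1996). Finite-sample properties of some alternative GMM estimators. *J. Bus. Econom. Statist.* 14, 262–280.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Jain, V., Koehler, F. and Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *Proc. STOC*.

Jing, B.-Y., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. *J. Amer. Statist. Assoc.* 104, 1224–1232.

Lazar, N. A. (2003). Bayesian empirical likelihood. *Biometrika* 90, 319–326.

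Lyddon, S. P., Holmes, C. C. and Walker, S. G. (2019). General Bayesian updating and the loss-likelihood bootstrap. *Biometrika* 106, 465–478.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall/CRC.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28, 756–778.

Royall, R. (2000). On the probability of observing misleading statistical evidence. *J. Amer. Statist. Assoc.* 95, 760–768.

Royall, R. and Tsou, T.-S. (2003). Interpreting statistical evidence by using imperfect models: robust adjusted likelihood functions. *J. R. Stat. Soc. B* 65, 391–404.

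Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. *Biometrika* 106, 479–486.

Tanaka, M. (2026). Learning rate selection for generalized posteriors via infinitesimal-jackknife variance matching. arXiv:2610.39684.

van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D. and Williamson, R. C. (2015). Fast rates in statistical and online learning. *J. Mach. Learn. Res.* 16, 1793–1861.

Wang, Z. and Martin, R. (2019). Model-free posterior inference on the area under the receiver operating characteristic curve. arXiv:1906.08296.

Wieand, S., Gail, M. H., James, B. R. and James, K. L. (1989). A family of nonparametric statistics for comparing diagnostic markers with paired or unpaired data. *Biometrika* 76, 585–592.

Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
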